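# MINIMIZING THE POSTERIOR LOSS OVER ALL MINIMAX ESTIMATORS OF MULTIPLE POISSON MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $p\ge2$ Poisson means under the loss $\sum(\theta_i-a_i)^2/\theta_i$. For many priors, DasGupta and Bose found a rule that minimizes the posterior expected loss at every sample point within a subclass of the minimax rules. We show that this extends to the class of all minimax rules only in the trivial case. For every proper prior, such a rule exists if and only if the Bayes rule, with $\theta_i$ estimated by zero when $x_i=0$, is already minimax.

We also find the set of estimates that minimax rules can give at a sample point $x$. As $\min x_i\to\infty$, it is asymptotically the ellipsoid $\sum(a_i-x_i)^2/x_i\le r(x)$. Here $r(x)=16\pi\sqrt{x_1x_2}/\log\min(x_1,x_2)$ for $p=2$, and $r(x)=c_p\sqrt{x_1\cdots x_p}$ for $p\ge3$, where $c_p$ is the best constant in a Fisher information inequality for normal mixtures. For conjugate priors, taking the best of these estimates at each $x$ gives a rule with unbounded risk.

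## 1. Introduction

Suppose that $X=(X_1,\dots,X_p)$, $p\ge2$, has independent Poisson coordinates with mean vector $\theta\in(0,\infty)^p$, and that an action $a\in\mathbb R^p$ incurs the loss

$$L(\theta,a)=\sum_{i=1}^p\frac{(\theta_i-a_i)^2}{\theta_i}.\tag{1.1}$$

The estimator $X$ is minimax with constant risk $p$, so the minimax rules form the class $\mathcal M=\{\delta:R(\theta,\delta)\le p\text{ for all }\theta\}$. Write $\Sigma x$ for the sum of the coordinates of $x$. By Clevenson and Zidek (1975) and Tsui and Press (1982), $\mathcal M$ contains the class $\mathcal D$ of rules

$$\Big(1-\frac{\psi(\Sigma X)}{\Sigma X+p-1}\Big)X,\qquad 0\le\psi\le2(p-1),\quad\psi\text{ nondecreasing}.\tag{1.2}$$

DasGupta and Bose (1987) quote a suggestion of L. Brown for choosing among so many rules: elicit a prior, and minimize the posterior risk among the minimax rules. They carry this out within $\mathcal D$. For several families of priors depending on $\Sigma\theta$, they show that one truncated Bayes rule has the least posterior loss in $\mathcal D$ at all sample points simultaneously. This sets their result apart from the usual restricted-risk Bayes theory, which minimizes the integrated risk; see Hodges and Lehmann (1952), Efron and Morris (1971), Berger (1982) and, recently, Koenker and Gu (2026).

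We ask how much of this survives when $\mathcal D$ is replaced by $\mathcal M$. The answer depends on the set of *minimax actions*

$$A(x)=\{\delta(x):\delta\in\mathcal M\}.\tag{1.3}$$

In a continuous model this set is the whole action space, since a rule can be altered on a null set. For counts it is compact and convex. Many improved Poisson estimators have been constructed under (1.1) and related losses; see Ghosh, Hwang and Tsui (1983), Chang and Shinozaki (2019), Stoltenberg and Hjort (2019) and Hamura and Kubokawa (2020). Such constructions exhibit particular points of $A(x)$. We know of no earlier determination of its size or shape.

In Section 2 we show that a minimax rule which gives positive estimates for positive counts can reach the boundary of $A(x)$ at no more than one $x$. We deduce that no minimax rule is posterior optimal at all sample points unless the Bayes rule, set to zero at zero counts, is minimax. This holds for every $p\ge2$ and every proper prior.

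In Section 3 we find $A(x)$ asymptotically as $\min x_i\to\infty$, with no restriction on the ratios of the counts. At $x=(n,\dots,n)$, a rule in $\mathcal D$ moves each count by less than 2. A minimax rule can move it by an amount of order $n/\sqrt{\log n}$ when $p=2$, and of order $n^{(p+2)/4}$ when $p\ge3$. In Section 4 we apply this to conjugate priors.

Several tools come from earlier work. The use of multipliers for risk restrictions goes back to Hodges and Lehmann (1952). The expression of Bayes savings as an energy, and the logarithmic test function in two dimensions, come from the admissibility theory of Brown (1971), Brown and Hwang (1982) and Johnstone (1984). Ratios of moments appear in the complete class theorems of Brown and Farrell (1985). Lemma 5 adapts the device of shrinking toward the corner of a shifted orthant, as in Chang and Shinozaki (2019).

## 2. Nonexistence of a posterior optimal minimax rule

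Let $P_\theta(z)=e^{-\Sigma\theta}\theta^z/z!$ for $z\in\mathbb Z_+^p$, in multi-index notation, and let $e_i$ be the $i$th unit vector. For $b\in[0,\infty)^p$ put $\|a\|_b^2=\sum_{i:b_i>0}a_i^2/b_i$.

Letting $\theta_i\to0$ shows that an estimator with bounded risk has $\delta_i(z)=0$ whenever $z_i=0$. We require this of every *rule*. Accordingly, for $x\ne0$ the boundary $\partial A(x)$ is taken within the space of vectors that vanish where $x$ does. A rule is *positive* if $\delta_i(z)>0$ whenever $z_i>0$.

A bound on the risk at one $\theta$ bounds each $\delta(z)$. By Fatou's lemma, the rules satisfying such a bound form a compact set under pointwise convergence. Hence $\mathcal M$ and $A(x)$ are compact, and they are clearly convex.

For a rule $X-\gamma(X)$ with $\gamma$ bounded, the identity $P_\theta(z)/\theta_i=P_\theta(z-e_i)/z_i$ gives the familiar formula $p-R(\theta,X-\gamma)=E_\theta T\gamma(X)$, where

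$$T\gamma(z)=\sum_i\Big\{2\gamma_i(z+e_i)-2\gamma_i(z)-\frac{\gamma_i(z+e_i)^2}{z_i+1}\Big\}.\tag{2.1}$$

For the Clevenson–Zidek rule, which is (1.2) with $\psi\equiv p-1$,

$$T\gamma(z)=\frac{2(p-1)^2}{\Sigma z+p-1}-\frac{(p-1)^2}{\Sigma z+p}>0\quad\text{for all }z.\tag{2.2}$$

**Lemma 1.** Let $u\ne0$ be a vector that vanishes where $x$ does, and let $\delta$ maximize $u\cdot\delta(x)$ over $\mathcal M$. Then there is a function $M\ge0$ on $\mathbb Z_+^p$, not identically zero, such that

$$\delta_i(z)M(z-e_i)-M(z)=u_i\,1\{z=x\}\quad\text{whenever }z_i>0,\tag{2.3}$$

$$M(z+e_i)^2\le M(z)M(z+2e_i)\quad\text{for all }z\text{ and }i.\tag{2.4}$$

**Proof.** For a polynomial $g$, put

$$\Phi(g)=\sup\{u\cdot\delta'(x):R(\theta,\delta')\le p+e^{-\Sigma\theta}g(\theta)\text{ for all }\theta\}.$$

This function is concave and never equals $+\infty$. By (2.2), for each $g$ the Clevenson–Zidek rule is feasible for $sg$ when $|s|$ is small. The directional derivative of $\Phi$ at $0$ is therefore finite and superlinear. By the Hahn–Banach theorem there is a linear functional $\Lambda$ on the polynomials with

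$$\Phi(g)\le\Phi(0)+\Lambda g\quad\text{for all }g.\tag{2.5}$$

Put $M(z)=2\Lambda(\theta^z)/x!$. If $g\ge0$ on $(0,\infty)^p$, then $\Phi(g)\ge\Phi(0)$, so $\Lambda g\ge0$. Taking $g=\theta^z$ gives $M\ge0$. Taking $g=\theta^z(\theta_i-s)^2$ for all real $s$ gives (2.4).

Adding $h$ to the single number $\delta_i(z)$ changes the risk by $e^{-\Sigma\theta}g(\theta)$, where

$$g(\theta)=\frac{2h\{\delta_i(z)\theta^{z-e_i}-\theta^z\}+h^2\theta^{z-e_i}}{z!}.\tag{2.6}$$

Thus $hu_i1\{z=x\}\le\Lambda g$ by (2.5). Letting $h\to0$ from both sides gives (2.3). Since $u\ne0$, (2.3) shows that $M\not\equiv0$. ∎

Regard $\mathbb Z_+^p$ as a graph with an edge between $z-e_i$ and $z$, and say that this edge *belongs to* $z$.

**Lemma 2.** Delete the edges that belong to $x$ or to $x'$, where $x=x'$ is allowed. The remaining graph is connected, unless $p=2$ and $\{x,x'\}=\{e_1,e_2\}$. In that case only the origin is cut off.

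**Proof.** The vertices with $\Sigma z>\max(\Sigma x,\Sigma x')$ form a connected set, since any two of them have a common upper bound. Every vertex $z$ retains an edge to some $z+e_i$, unless $p=2$ and $\{x,x'\}=\{z+e_1,z+e_2\}$. There is at most one such exceptional $z$. So every vertex is joined by an upward path to the connected set or to this $z$.

If the exceptional vertex is not the origin, say $z_1>0$, then the path $z,\ z-e_1,\ z-e_1+e_2$ survives, and no upward path from its end meets $z$. If it is the origin, no upward path from another vertex meets it. ∎

**Theorem 1.** Let $\delta\in\mathcal M$ and $x\ne0$ satisfy $\delta(x)\in\partial A(x)$. Assume that $\delta$ is positive or that $\min x_i\ge2$. Then

(a) $\delta(x')$ is an interior point of $A(x')$ for every $x'\notin\{0,x\}$;

(b) no other minimax rule takes the value $\delta(x)$ at $x$;

(c) $\delta$ is inadmissible.

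**Proof.** Let $u$ be an outward normal to $A(x)$ at $\delta(x)$, and take $M$ from Lemma 1. We first show that $M>0$ everywhere. If $\delta$ is positive, this follows from (2.3) and Lemma 2 with $x'=x$. If $\min x_i\ge2$, then (2.3) at $z=x$ shows that $M$ is positive at a point all of whose coordinates are positive. By (2.4), positivity spreads to all points above that one, and then to all points below those.

(a) Suppose that $\delta(x')\in\partial A(x')$, with normal $u'$ and corresponding function $M'$. By (2.3), $M'/M$ is constant along every edge that belongs to neither $x$ nor $x'$. Outside the exceptional case of Lemma 2, $M'$ is therefore a multiple of $M$. Comparing the two versions of (2.3) at $z=x'$ gives $u'=0$, a contradiction.

In the exceptional case, say $x=e_1$ and $x'=e_2$, the rule is positive and so $M'>0$. Rescale $(u',M')$ so that $M'=M$ off the origin. Then (2.3) gives

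$$u_1=M(e_1)\Big(\frac{M(0)}{M'(0)}-1\Big),\qquad u'_2=M(e_2)\Big(\frac{M'(0)}{M(0)}-1\Big).$$

One of these nonzero numbers is negative. Hence, for some $i$, the positive number $\delta_i(e_i)$ is the least value that a minimax rule can take there. This is false, since (1.2) with $\psi\equiv2$ vanishes at $e_i$.

(b) Suppose that $\delta'\in\mathcal M$ has $\delta'(x)=\delta(x)$ and $\delta'_i(z)\ne\delta_i(z)$. Then $(\delta+\delta')/2$ has risk at most $p-ce^{-\Sigma\theta}\theta^{z-e_i}$ for some $c>0$. Thus $\Phi(-c\theta^{z-e_i})\ge\Phi(0)$, and (2.5) gives $M(z-e_i)\le0$, a contradiction.

(c) Choose $i$ with $u_i\ne0$, and choose $j\ne i$. Consider the square with vertices $x-e_i$, $x$, $x+e_j$ and $x-e_i+e_j$. Each of its four edges gives a polynomial of the form in braces in (2.6), and these lie in the span of the four vertex monomials.

Three of the edges do not belong to $x$. A linear functional on the span that annihilates their polynomials is a multiple of $\Lambda$. By (2.3), $\Lambda$ does not annihilate the fourth polynomial. The four polynomials are therefore a basis of the span.

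We can thus perturb the four corresponding values of $\delta$ so that, to first order, the coefficient of each vertex monomial in $e^{\Sigma\theta}R(\theta,\delta)$ strictly decreases. The quadratic terms in (2.6) involve only the same monomials. A small enough perturbation therefore lowers the risk at every $\theta$. ∎

Now let $\pi_0$ be any probability distribution on $(0,\infty)^p$. Put $M_0(z)=\int\theta^ze^{-\Sigma\theta}d\pi_0$ and

$$b_i(x)=\frac{M_0(x)}{M_0(x-e_i)}\ \text{ if }x_i>0,\qquad b_i(x)=0\ \text{ if }x_i=0.\tag{2.7}$$

This is the Bayes rule, set to zero at zero counts. For an action $a$ that vanishes where $x$ does, the posterior expected loss equals $\|a-b(x)\|^2_{b(x)}$ plus a finite term free of $a$. It has a unique minimizer $\hat\delta(x)$ in $A(x)$.

A minimax rule is posterior optimal in $\mathcal M$ at $x$ exactly when it takes the value $\hat\delta(x)$ there. Call $x$ *binding* if $b(x)\notin A(x)$.

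**Theorem 2.** For every $p\ge2$ and every proper prior $\pi_0$, there is a minimax rule that minimizes the posterior expected loss over $\mathcal M$ at every $x$ if and only if the rule $b$ in (2.7) is minimax.

**Proof.** Sufficiency is clear. For necessity, suppose that $\hat\delta\in\mathcal M$. At a binding point $x$, write $a=\hat\delta(x)$ and $b=b(x)$. Since $a$ is the projection of $b$ on $A(x)$, Lemma 1 applies with $u_i=(b_i-a_i)/b_i$ for $x_i>0$. It gives

$$a_iM(x-e_i)-M(x)=\frac{b_i-a_i}{b_i}\qquad(x_i>0).\tag{2.8}$$

If $a_i\le0$, the left side is nonpositive and the right side is positive. Hence $a_i>0$. At the other points $\hat\delta=b$, so $\hat\delta$ is a positive rule. By Theorem 1(a), there is at most one binding point.

Suppose that there is exactly one, $x$. By (2.3) and (2.7), $M/M_0$ is constant along every edge not belonging to $x$. Lemma 2 gives $M=cM_0$ with $c>0$, and (2.8) becomes

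$$cM_0(x-e_i)(a_i-b_i)=(b_i-a_i)/b_i.$$

This forces $a=b$, a contradiction. So no point is binding, and $b=\hat\delta\in\mathcal M$. ∎

**Remark 1.** The truncated rules in Theorems 3–5 of DasGupta and Bose are positive and have the form $\delta(x)=h(\Sigma x)x$. For such a rule, $N(z)=z!\prod_{s=1}^{\Sigma z}h(s)$ satisfies $N(z)=\delta_i(z)N(z-e_i)$ on every edge. If $\delta(x)$ were a boundary point, $M$ would be a multiple of $N$, and (2.3) would give $u=0$. Thus, at every point where the truncation changes the estimate, another minimax rule has strictly smaller posterior loss.

**Remark 2.** Relaxing the risk bound does not help. Theorems 1 and 2 hold, with the same proofs, when $\mathcal M$ is replaced by the Hodges–Lehmann class $\{\delta:\sup_\theta R(\theta,\delta)\le C\}$ for any finite $C>p$.

## 3. Derivation of the set of minimax actions

In this section all $x_i$ are positive. We write

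$$n=\min_ix_i,\qquad V=\sqrt{x_1\cdots x_p},\qquad y_i=\frac{z_i-x_i}{\sqrt{x_i}},\qquad t_i=\frac{\theta_i-x_i}{\sqrt{x_i}}.$$

Limits are taken as $n\to\infty$ with $p$ fixed, uniformly in $x$. The Euclidean norm is $|\cdot|$.

Let $\varphi$ be the standard normal density on $\mathbb R^p$, and let $I(f)=\int|\nabla f|^2/f$. Define

$$c_p=\inf_\nu\frac{I(\nu*\varphi)}{(\nu*\varphi)(0)},\qquad r(x)=\begin{cases}16\pi V/\log n,&p=2,\\ c_pV,&p\ge3,\end{cases}\tag{3.1}$$

where $\nu$ ranges over the nonzero finite measures with compact support. For $p\ge3$,

$$(p-2)(2\pi)^{p/2}\le c_p\le p(2\pi)^{p/2}.\tag{3.2}$$

The upper bound comes from a point mass at $0$. For the lower bound, combine Hardy's inequality $I(f)\ge(p-2)^2\int f(y)|y|^{-2}dy$ with $f(y)+f(-y)\ge2f(0)e^{-|y|^2/2}$, which holds for $f=\nu*\varphi$.

Throughout, $\mu$ is a nonzero finite measure with compact support in $(0,\infty)^p$. Let $m(z)=\int P_\theta(z)d\mu$. Its Bayes rule (2.7) is $b_i^\mu(z)=z_im(z)/m(z-e_i)$, and the savings of this rule over $X$ are

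$$\mathcal E(\mu)=\sum_zm(z)\|z-b^\mu(z)\|^2_{b^\mu(z)}=\sum_z\sum_i\frac{\{\int(\theta_i-z_i-1)P_\theta(z)d\mu\}^2}{(z_i+1)m(z)}.\tag{3.3}$$

The second form follows on replacing $z$ by $z+e_i$ in the $i$th term. For any rule,

$$\int\{p-R(\theta,\delta)\}d\mu=\mathcal E(\mu)-\sum_zm(z)\|\delta(z)-b^\mu(z)\|^2_{b^\mu(z)}.\tag{3.4}$$

In particular, for every rule $X-\gamma$ with $\gamma$ bounded,

$$\sum_zm(z)T\gamma(z)\le\mathcal E(\mu).\tag{3.5}$$

Put $K_\mu(x)=\mathcal E(\mu)/m(x)$ and $K(x)=\inf_\mu K_\mu(x)$. We first describe $A(x)$ exactly in these terms, and then show that $K(x)\sim r(x)$.

**Lemma 3.** An action $a$ lies in $A(x)$ if and only if $\|a-b^\mu(x)\|^2_{b^\mu(x)}\le K_\mu(x)$ for every $\mu$.

**Proof.** Necessity follows from (3.4). For sufficiency, fix a finite set $F$ of parameter points. Consider the vectors in $\mathbb R^F$ that are coordinatewise at least the risk vector of some rule with $\delta(x)=a$. They form a nonempty closed convex set.

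If this set omits $(p,\dots,p)$, separation gives a measure $\mu$ on $F$ such that $\int(p-R)d\mu<0$ for every bounded rule with $\delta(x)=a$. By (3.4) and the hypothesis, this fails for the rule equal to $a$ at $x$ and to $b^\mu$ elsewhere. So some rule with $\delta(x)=a$ has risk at most $p$ on $F$. Compactness gives one rule that works for all $F$. ∎

**Lemma 4.** For every $\mu$, with $b=b^\mu(x)$,

$$m(z)+m(2x-z)\ge2m(x)\sqrt{1-|y|^2}\quad\text{if }|y|\le1,\tag{3.6}$$

$$\|x-b\|_b^2\le2p+8pK_\mu(x)/\sqrt n\quad\text{if }n\ge4.\tag{3.7}$$

**Proof.** With $k_i=|z_i-x_i|$,

$$\frac{P_\theta(z)P_\theta(2x-z)}{P_\theta(x)^2}=\prod_i\prod_{j=1}^{k_i}\Big(1-\frac{k_i}{x_i+j}\Big)\ge1-|y|^2.$$

The arithmetic–geometric mean inequality and integration give (3.6).

For (3.7), fix $i$ and let $d=|b_i-x_i|$. Consider the points $z$ obtained by moving the $i$th coordinate of $x$ toward $b_i$ by $k$ steps, $0\le k\le d/2$. There are at least $d/2$ of them.

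By the Cauchy–Schwarz inequality, $b_i^\mu(z)$ is nondecreasing in $z_i$. So at each of these points $b_i$ lies between $z_i$ and $b_i^\mu(z)$. Since $m(z)/m(z-e_i)=b_i^\mu(z)/z_i$, it follows that $m(z)\ge m(x)$. Also, $(z_i-\beta)^2/\beta$ increases as $\beta>0$ moves away from $z_i$. Each point therefore contributes at least $m(x)d^2/(4b_i)$ to the first sum in (3.3), and

$$d^3/b_i\le8K_\mu(x).$$

If $d>\sqrt{x_i}$, this gives $d^2/b_i\le8K_\mu(x)/\sqrt n$. Otherwise $b_i\ge x_i/2$ and $d^2/b_i\le2$. Summing over $i$ proves (3.7). ∎

**Lemma 5.** Suppose that $p\ge3$ and $\rho\ge1$ is fixed, or that $p=2$ and $\rho=\sqrt n/2$. Then, for all large $n$ and every $\mu$,

$$\sum_{|y|\le\rho}m(z)\le C\rho^2\mathcal E(\mu),$$

where $C$ depends only on $p$.

**Proof.** Put $w_i=z_i-\lfloor x_i-\rho\sqrt{x_i}\rfloor$. If $p\ge3$, let

$$S=\rho^2+\sum_iw_i^2/x_i,\qquad k_1=\dots=k_p=1.$$

If $p=2$, order the coordinates so that $x_1=n$, and let

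$$S=\rho^2+w_1+w_2^2/x_2,\qquad k_1=2,\quad k_2=1.$$

Define $\gamma_i=k_iw_i/(4S)$ on the orthant $w\ge0$, and $\gamma=0$ elsewhere. Since $\gamma_i=0$ when $w_i=0$, we have $T\gamma=0$ off the orthant.

On the orthant, let $D_i=S(z+e_i)-S(z)$. Uniformly in $z$,

$$0\le D_i\le o(1)S,\qquad\sum_ik_iw_iD_i\le(2+o(1))S.$$

Since $\sum k_i\ge3$,

$$\sum_ik_i\Big(\frac{w_i+1}{S+D_i}-\frac{w_i}S\Big)=\sum_i\frac{k_i(S-w_iD_i)}{S(S+D_i)}\ge\frac{1-o(1)}S.$$

Moreover $z_i+1\ge\max(x_i/2,\,w_i+1)$, which gives $\sum k_i^2(w_i+1)^2/(z_i+1)\le4S$ for large $n$. Hence $T\gamma\ge(\tfrac14-o(1))/S$ on the orthant.

The set $|y|\le\rho$ lies in the orthant, and $S\le C\rho^2$ on it. The lemma follows from (3.5). ∎

**Lemma 6.** If $p=2$, then $K(x)\sim16\pi V/\log n$.

**Proof.** *Upper bound.* Let $d\mu=H^2d\theta$, where $H$ is Lipschitz with compact support. Integration by parts gives

$$\int(\theta_i-z_i-1)P_\theta(z)H^2d\theta=2\int\theta_iP_\theta(z)H\frac{\partial H}{\partial\theta_i}d\theta.$$

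Apply the Cauchy–Schwarz inequality in (3.3), and use $\sum_z\theta_iP_\theta(z)/(z_i+1)\le1$. This yields

$$\mathcal E(\mu)\le4\int\sum_i\theta_i\Big(\frac{\partial H}{\partial\theta_i}\Big)^2d\theta.$$

Take $H=1$ for $|t|\le\log n$ and $H=0$ for $|t|\ge\sqrt n/\log n$, with $H$ linear in $\log|t|$ in between. On its support $\theta_i/x_i\to1$, so

$$\mathcal E(\mu)\le(4+o(1))\frac{2\pi V}{\log(\sqrt n/\log^2n)}\sim\frac{16\pi V}{\log n}.$$

As a function of $\theta$, $P_\theta(x)$ is a product of gamma densities with means and variances $x_i+1$. Hence $m(x)\to1$, which proves the upper bound.

*Lower bound.* Fix $0<\eta<1/8$; implied constants may depend on $\eta$. For $|y|\le\sqrt n/2$, put

$$s=\eta^4+|y|^2,\qquad k=\frac{4(1-2\eta)}{\log(n^{1+\eta}/s)},\qquad v(y)=\frac{ky}s.$$

Here $k$ is of exact order $1/\log n$, and $dk/ds=k^2/\{4(1-2\eta)s\}$. For large $n$, therefore,

$$\begin{aligned}2\operatorname{div}v-\frac{|v|^2}{1-\eta}&=\frac{4\eta^4k}{s^2}+\Big(\frac1{1-2\eta}-\frac1{1-\eta}\Big)\frac{k^2|y|^2}{s^2}\\&\ge\frac{4(1-\eta)\eta^4k}{s^2}+\frac{\eta k^2}s.\end{aligned}\tag{3.8}$$

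Let $\zeta$ be a fixed smooth cutoff, equal to 1 on the disc of radius $1/2$ and to 0 outside the unit disc. Define

$$\gamma_i(z+e_i)=\sqrt{x_i}\,\zeta\big(y/(\eta\sqrt n)\big)v_i(y).$$

For $|y|\le\eta\sqrt n$ we have $x_i/(z_i+1)\le1/(1-\eta)$. For $|y|\le\eta\sqrt n/3$, replacing the differences in (2.1) by derivatives makes an error $O(ks^{-3/2}n^{-1/2})=o(k^2/s)$. So (3.8) gives $T\gamma\ge4(1-\eta)\eta^4k/s^2$ there. Outside this disc, $T\gamma=O(1/(n\log n))$, and $T\gamma=0$ for $|y|>\sqrt n/2$.

By (3.5), Lemma 5 and (3.6), uniformly in $\mu$,

$$\Big(1+O\Big(\frac1{\log n}\Big)\Big)\mathcal E(\mu)\ge4(1-\eta)\sqrt{1-\eta^2}\;m(x)\sum_{|y|\le\eta}\frac{\eta^4k}{s^2}.$$

In the last sum $k\sim4(1-2\eta)/\{(1+\eta)\log n\}$. The lattice of values of $y$ has cells of area $1/V$, and

$$\int_{|y|\le\eta}\frac{\eta^4}{s^2}dy=\frac\pi{1+\eta^2}.$$

Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound. ∎

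**Lemma 7.** If $p\ge3$, then $K(x)\sim c_pV$.

**Proof.** By Stirling's formula,

$$VP_\theta(z)-\varphi(y-t)\to0\quad\text{uniformly for bounded }y\text{ and }t.\tag{3.9}$$

*Upper bound.* Take $\nu$ as in (3.1), let $f=\nu*\varphi$, and let $\mu$ be the image of $\nu$ under $t\mapsto\theta$. By (3.9), $Vm(x)\to f(0)$, and the terms of the second sum in (3.3) with $|y|\le\rho$ have total tending to $\int_{|y|\le\rho}|\nabla f|^2/f$.

By the Cauchy–Schwarz inequality, the other terms total at most

$$\int E_\theta\Big[\sum_i\frac{(\theta_i-X_i-1)^2}{X_i+1}\,1\{|y(X)|>\rho\}\Big]d\mu.$$

The sum inside has bounded second moment, and $y(X)$ is tight. This remainder thus tends to zero as $\rho\to\infty$, uniformly for large $n$. Hence $K_\mu(x)/V\to I(f)/f(0)$, and $\limsup K(x)/V\le c_p$.

*Lower bound.* Lemma 5 with $\rho=1$ and (3.6) show that, for some $c>0$ and all large $n$,

$$K(x)\ge cV.\tag{3.10}$$

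Let $\ell=\liminf K(x)/V$. Choose a sequence of pairs $(x,\mu)$ with $n\to\infty$, $Vm(x)=1$ and $\mathcal E(\mu)\to\ell$. By (3.9), the images of the measures $\mu$ in the variable $t$ are locally bounded. Along a subsequence they converge vaguely to a measure $\nu$, possibly infinite. Put $f=\nu*\varphi$. By (3.10) applied at $z$, the values $Vm(z)$ are bounded for bounded $y$. Thus $f$ is finite everywhere, and hence smooth.

We check that distant values of $t$ contribute nothing in the limit. Let $|y|\le\rho$, let $|t|$ be large, and choose $i$ with $|t_i|\ge|t|/\sqrt p$. Move $z_i$ toward $\theta_i$ by $l_i=\lfloor\sqrt{x_i}\rfloor$ steps. Each step multiplies $P_\theta(z)$ by at least $1+|t_i|/(2\sqrt{x_i})$, so the total factor is at least $\binom{l_i}2t_i^2/(4x_i)\ge c|t|^2$. Consequently, for large $B$ and $n$,

$$\int_{|t|>B}(1+|t|)VP_\theta(z)d\mu\le\frac CB\sum_{i,\pm}Vm(z\pm l_ie_i)=O(1/B).$$

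Together with (3.9), this shows that, uniformly for bounded $y$,

$$Vm(z)-f(y)\to0,\qquad V\int(t-y)P_\theta(z)d\mu-\nabla f(y)\to0.$$

In particular $f(0)=1$, so $f>0$. Passing to the limit in (3.3) and in Lemma 5 gives

$$I(f)\le\ell,\qquad\int_{|y|\le\rho}f\le C\ell\rho^2\quad(\rho\ge1).\tag{3.11}$$

It remains to replace $\nu$ by a measure with compact support. Let $\chi(y)=\min\{1,(2-|y|/\rho)_+\}$. By (3.11), the integrals $\int|\nabla(\chi\sqrt f)|^2$ are bounded in $\rho$. Hardy's inequality gives $\int f(y)|y|^{-2}dy<\infty$, and therefore

$$\int(1+|t|^2)^{-1}d\nu<\infty.\tag{3.12}$$

Put $f_\rho=(\chi^2\nu)*\varphi$. Given $y$, let $t,t'$ be independent with law $\varphi(y-t)\nu(dt)/f(y)$, and let $\Delta=\{\chi(t)-\chi(t')\}^2|t-t'|^2$. Then $f_\rho=fE\chi^2(t)$, and

$$\nabla f_\rho=\nabla f\,E\chi^2(t)+\tfrac12f\,E\big[\{\chi^2(t)-\chi^2(t')\}(t-t')\big].$$

The Cauchy–Schwarz and triangle inequalities give

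$$I(f_\rho)^{1/2}\le I(f)^{1/2}+\Big(\int fE\Delta\,dy\Big)^{1/2}.\tag{3.13}$$

Let $\omega(t)=(\rho^2+|t|^2)^{-1}$. We have $\Delta\le\rho^{-2}|t-t'|^4$. Also $\Delta=0$ unless $\min(|t|,|t'|)\le2\rho$, and in that case $\rho^{-2}\le9(1+|t-t'|^2)\min\{\omega(t),\omega(t')\}$. Hence

$$\Delta\le C\{\omega(t)(1+|t-y|^6)+\omega(t')(1+|t'-y|^6)\}.$$

Thus $\int fE\Delta\,dy\le C\int\omega\,d\nu$, which tends to zero as $\rho\to\infty$ by (3.12). Since $c_pf_\rho(0)\le I(f_\rho)$ and $f_\rho(0)\to1$, (3.11) and (3.13) give $c_p\le\ell$. ∎

**Theorem 3.** Let $p\ge2$ and $0<\eta<1$, and define $r(x)$ by (3.1). For all $x$ with $\min x_i$ sufficiently large,

$$\Big\{a:\sum_i\frac{(a_i-x_i)^2}{x_i}\le(1-\eta)r(x)\Big\}\subset A(x)\subset\Big\{a:\sum_i\frac{(a_i-x_i)^2}{x_i}\le(1+\eta)r(x)\Big\}.$$

**Proof.** By Lemmas 6 and 7, $K(x)$ and $K(x\pm e_i)$ are all asymptotic to $r(x)$, which tends to infinity. Write $b=b^\mu(x)$. Since $K_\mu(x)\ge K(x)$, (3.7) gives, uniformly in $\mu$,

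$$\|x-b\|_b^2=o(1)K_\mu(x).\tag{3.14}$$

Suppose that $\|a-x\|_x^2\le(1-\eta)r(x)$. For every $\mu$,

$$\frac{x_i}{b_i}=\frac{m(x-e_i)}{m(x)}\le\frac{K_\mu(x)}{K(x-e_i)}.$$

Hence $\|a-x\|_b^2\le(1-\eta+o(1))K_\mu(x)$. By (3.14) and the triangle inequality, $\|a-b\|_b^2\le K_\mu(x)$ for all $\mu$ once $n$ is large. Lemma 3 gives $a\in A(x)$.

For the other inclusion, choose $\mu$ with $K_\mu(x)\le K(x)+1$. Then

$$b_i\le b_i^\mu(x+e_i)\le(x_i+1)\frac{K_\mu(x)}{K(x+e_i)}=(1+o(1))x_i.$$

For every $a\in A(x)$, Lemma 3 and (3.14) now give

$$\|a-x\|_x^2\le(1+o(1))\|a-x\|_b^2\le(1+o(1))r(x).\qquad∎$$

**Remark 3.** Suppose that the counts tend to infinity with bounded ratios. For $p=2$, Theorem 3 shows that $\delta_i(x)/x_i\to1$ uniformly over all minimax rules, at the exact rate $(\log n)^{-1/2}$. For $p\ge3$ and any fixed $C$, every action with $0\le a_i\le Cx_i$ is eventually a minimax action.

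## 4. Conjugate priors and posterior performances

Let $\pi_0$ have density proportional to $\prod_i\theta_i^{\alpha-1}e^{-\lambda\theta_i}$, with $\alpha,\lambda>0$ fixed, and put $\varepsilon=\lambda/(1+\lambda)$. Then $b_i(x)=(x_i+\alpha-1)/(1+\lambda)$ for $x_i>0$. With $b=b(x)$, the share of the possible posterior savings retained by an action $a$ is

$$\sigma(x,a)=1-\frac{\|a-b\|_b^2}{\|x-b\|_b^2}.$$

Thus $1-\sigma$ is a posterior version of the relative savings loss of Efron and Morris (1971).

**Theorem 4.** For this prior, the best minimax action $\hat\delta(x)$ has the following properties.

(a) As $\min x_i\to\infty$,

$$\sigma(x,\hat\delta(x))\sim\kappa(2-\kappa),\qquad\kappa=\min\Big\{1,\frac1\varepsilon\sqrt{\frac{r(x)}{\Sigma x}}\Big\}.$$

(b) Let $\Sigma x\to\infty$ and $x/\Sigma x\to w$, with all $w_i>0$. If $p\ge3$, then eventually $\hat\delta(x)=b(x)$. If $p=2$, then

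$$\sigma(x,\hat\delta(x))\sim\frac{8\sqrt\pi\,(w_1w_2)^{1/4}}{\varepsilon\sqrt{\log\Sigma x}}.$$

(c) There are infinitely many binding points with $\min x_i\ge2$. No minimax rule is posterior optimal in $\mathcal M$ at two of them.

(d) At $\theta=(\tau,\dots,\tau)$, as $\tau\to\infty$,

$$R(\theta,\hat\delta)\sim\frac{16\pi\tau}{\log\tau}\quad(p=2),\qquad R(\theta,\hat\delta)\sim p\varepsilon^2\tau\quad(p\ge3).$$

**Proof.** As $n\to\infty$, we have $\|\cdot\|_b^2\sim(1+\lambda)\|\cdot\|_x^2$ uniformly, and $\|x-b\|_x^2\sim\varepsilon^2\Sigma x$. Over a $\|\cdot\|_b$-ball with centre $x$ and radius $k\|x-b\|_b$, the largest value of $\sigma$ is $1-(1-k)_+^2$. The two inclusions of Theorem 3 now give (a).

Under the conditions of (b), $r(x)/\Sigma x\to\infty$ if $p\ge3$, so that eventually $b(x)\in A(x)$. If $p=2$, then $r(x)/\Sigma x\sim16\pi\sqrt{w_1w_2}/\log\Sigma x$, and (a) applies. This proves (b).

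For (c), fix a large $k$ and let $x=(j,k,\dots,k)$ with $j\to\infty$. Then $r(x)=O(\sqrt j)$, while $\|x-b\|_x^2\sim\varepsilon^2j$. These points are eventually binding by Theorem 3. The second assertion follows from Theorem 1(a).

For (d), consider the event $\max_i|X_i-\tau|\le\tau^{0.6}$, on which $L(\theta,X)\le p\tau^{0.2}$. For large $\tau$, on this event $\hat\delta(X)=b(X)$ if $p\ge3$, and $\hat\delta(X)\in\partial A(X)$ if $p=2$. By Theorem 3 and the triangle inequality, the loss there is uniformly asymptotic to the stated value.

The complementary event has probability $O(e^{-c\tau^{0.2}})$. Also $\hat\delta$ grows at most polynomially, since $\|\hat\delta(x)-b\|_b\le\|x-b\|_b$. That event therefore contributes $o(1)$ to the risk. ∎

**Remark 4.** Every action satisfies $\sigma(x,a)\le2\|a-x\|_b/\|x-b\|_b$. In the setting of (b), a rule in $\mathcal D$ therefore retains a share of at most $O(1/\Sigma x)$.

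No other single minimax rule comes close to $\hat\delta$ either. At $\theta=(\tau,\dots,\tau)$, every $\delta\in\mathcal M$ has $E_\theta\|\delta(X)-X\|_\theta^2\le4p$, so its share is at most $O_P(\tau^{-1/2})$. By (a), the share of $\hat\delta$ tends to 1 for $p\ge3$ and has order $(\log\tau)^{-1/2}$ for $p=2$. Hence, for conjugate priors, no minimax rule attains even a fixed positive fraction of the best minimax posterior savings at every sample point.
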